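\documentclass[11pt,leqno]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\def\R{{\mathbb R}}
\def\tr{\operatorname{tr}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Finite Switching in Optimal Stochastic Harvesting of Competing Populations with Asymmetric Cross-Price Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal harvesting, with chattering allowed, of $n$ interacting populations whose unit prices $\pi_i$ satisfy $\partial\pi_i/\partial x_j\neq\partial\pi_j/\partial x_i$ everywhere for all $i\neq j$. If the value function is locally semiconvex and obeys the dynamic programming principle, we prove that an optimal policy consists of locally finitely many campaigns, each directed at a single population.

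For competitive Lotka--Volterra systems with nondegenerate noise, power-type prices and a persistence condition, we verify these hypotheses for every $n$ and construct an optimal feedback policy. It combines minimal one-directional reflection with a priority rule read off from the signs of the asymmetries. If every population has priority over some other, no optimal policy keeps the stock bounded. Neither concavity nor a smooth free boundary is assumed.
\end{abstract}

\section{Introduction}

The manager of a randomly fluctuating stock has to decide when to harvest and how much. For a single stock the answer is typically reflection at a threshold (\cite{AS,LO1}). If the unit price falls with the density, a surplus above the threshold should be removed by \emph{chattering}, that is, by infinitely many infinitesimal harvests in no time (\cite{A}).

With several stocks the manager must also decide which one to harvest. Lungu and \O{}ksendal \cite{LO2} proposed the \emph{one-at-a-time principle}: two populations should not be harvested together. Hening, Tran, Phan and Yin \cite{HTPY} extended it to density-dependent prices and describe the argument as heuristic. It presupposes a smooth value function and an optimal process that never hits the corners of the nonintervention region. Alvarez, Lungu and \O{}ksendal \cite{ALO} proved a verification theorem for prices that depend on all the densities. In their examples the populations do not interact and each price depends on one density.

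Beyond such examples it is hard to describe an optimal policy. The main multi-dimensional results on regularity and on optimal reflection use convexity or concavity (\cite{SS,Kr,DF,CQ}). For general state-dependent rewards, Denkert and Horst \cite{DH} account for the path along which a jump is executed and characterize the value function.

In this paper we show that the problem has a rigid structure when the cross-price effects are asymmetric, meaning that
\begin{equation}\label{K}
K_{ij}:=\frac{\partial\pi_i}{\partial x_j}-\frac{\partial\pi_j}{\partial x_i}
\end{equation}
vanishes nowhere for $i\neq j$. In Section 2 we bound the number of times an optimal policy can alternate between two populations (Theorem \ref{main}). The dynamics are arbitrary smooth diffusions, and the hypothesis is a locally semiconvex verification function. The one-at-a-time principle follows in a strong form, with only finitely many switches (Corollary \ref{campaigns}). Harvests made during chattering are ordered, although they share one instant of real time.

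In Section 3 we treat competitive Lotka--Volterra systems with nondegenerate noise, under explicit conditions (H1)--(H3) on prices and growth rates. We determine which population is harvested in case of a tie, and we construct an optimal feedback rule from the value function (Theorem \ref{LV}). Cyclic priorities force the nonintervention region to be unbounded (Corollary \ref{unbounded}). Section 4 gives examples. Section 5 shows that finite switching can fail for symmetric prices.

The key variation is a rapid loop in the plane of two controls. It goes back to Goh \cite{G}. Second variations also restrict the switchings of deterministic bang-bang controls (\cite{AG}), and loops exploit asymmetric price impact in trading models (\cite[Example A.1]{AKU}). Here the loop has to be adapted, and it is driven by the singular harvesting measures themselves. We know of no earlier bound of this kind in singular stochastic control. We also use several standard tools: time stretching (\cite{KM,BR,DH}), coupling by a change of measure (\cite{ATW}), and the passage from semiconvexity to bounded second derivatives (\cite{K}).

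\section{The main result}

We use the time-homogeneous version of the model in \cite{ALO}. Let the survival set $U\subset\R^n$, $n\geq2$, be open and connected. Let $b:U\to\R^n$, $\sigma:U\to\R^{n\times d}$ and $\pi:U\to[0,\infty)^n$ be smooth, and let $\rho>0$. An \emph{ordinary strategy} is a right-continuous, componentwise nondecreasing process $\gamma$ with $\gamma(0^-)=0$, adapted to a $d$-dimensional Brownian motion $B$. The densities and the value function are given by
\begin{align}
dX(t)&=b(X(t))dt+\sigma(X(t))dB(t)-d\gamma(t),\qquad X(0^-)=x,\\
\Phi(x)&=\sup_\gamma E\Big[\int_{[0,T)}e^{-\rho t}\pi(X(t^-))\cdot d\gamma(t)\Big],\label{Phi}
\end{align}
where $T$ is the exit time from $U$.

To include chattering we allow the clock to stop. A \emph{policy} consists of a filtered probability space satisfying the usual conditions, an $\{\mathcal F_t\}$-Brownian motion $B$, and a continuous process $(t(s),\gamma(s))_{s\geq0}$ such that
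\begin{align}
&t,\gamma_1,\dots,\gamma_n\text{ are nondecreasing and vanish at }0,\text{ and }t(s)\to\infty;\\
&t(s)\text{ is a stopping time and }\gamma(s)\text{ is measurable for }\mathcal G_s:=\mathcal F_{t(s)}.
\end{align}
With $\hat B(s)=B(t(s))$, the state solves, until it leaves $U$,
\begin{equation}
dX(s)=b(X(s))dt(s)+\sigma(X(s))d\hat B(s)-d\gamma(s),\qquad X(0)=x.
\end{equation}
The payoff is $J=E\int e^{-\rho t}\pi(X)\cdot d\gamma$. A \emph{chattering episode} is an interval on which $t$ is constant. After a change of parameter every policy is \emph{normalized}, meaning that $t(s)+\sum_i\gamma_i(s)=s$. From now on stopping times refer to $\{\mathcal G_s\}$.

We say that $\varphi:U\to\R$ satisfies the \emph{Bellman inequality} if, for every policy and initial state,
\begin{equation}\label{M}
M(s):=\int_0^se^{-\rho t}\pi(X)\cdot d\gamma+e^{-\rho t(s)}\varphi(X(s))
\end{equation}
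is a local supermartingale up to the exit from $U$. A policy is \emph{efficient} on a stochastic interval if $M$ is a local martingale there. We call $\varphi$ \emph{locally semiconvex} if near each point $\varphi+C|x|^2$ is convex for some $C$.

\paragraph{Remark}
For $\varphi=\Phi$ the Bellman inequality is part of the dynamic programming principle. By It\^o's formula it also holds if $e^{-\rho t}\varphi$ is a $C^2$ verification function as in \cite[Theorem 2.1 a)]{ALO}. If $\varphi\geq0$ satisfies it, every policy with $J=\varphi(x)$ is efficient, because the nonnegative supermartingale $M$ then has constant expectation. As in \cite{ALO}, $\gamma_i$ may also be read as the dividends paid from asset number $i$.
\bigskip

Let $N_{ij}[\tau,\tau']$ be the supremum of all $k$ for which there are $\tau\leq s_0<\dots<s_k\leq\tau'$ such that $\gamma_i$ and $\gamma_j$ have positive increments alternately on the $k$ intervals $[s_{l-1},s_l]$. Either may come first, and both may increase on the same interval.

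\begin{theorem}\label{main}
Let $\varphi$ be locally semiconvex and satisfy the Bellman inequality, and let $Q\subset U$ be compact. Suppose that $K_{ij}\geq\kappa>0$ on $Q$. Consider a normalized policy and bounded stopping times $\tau\leq\tau'\leq\tau+1$ such that the policy is efficient on $[\tau,\tau']$ and $X(s)\in Q$ for $\tau\leq s<\tau'$. Then
\begin{equation}\label{tail}
P\big(N_{ij}[\tau,\tau']>Cl/\kappa\;\big|\;\mathcal G_\tau\big)\leq2^{-l},\qquad l=1,2,\dots
\end{equation}
The constant $C$ depends only on $\rho$, $Q$, a fixed neighbourhood of $Q$, and bounds on that neighbourhood for $\varphi$, its semiconvexity constant and the $C^3$ norms of $b,\sigma,\pi$.
\end{theorem}

\begin{proof}
We shift the origin to $\tau$, take all expectations conditionally on $\mathcal G_\tau$, and stop all processes at $\tau'\leq1$. We multiply $b,\sigma,\pi,\varphi$ by a smooth nonnegative cutoff equal to $1$ on a compact neighbourhood $Q'$ of $Q$. Then $\varphi$ is bounded, Lipschitz and semiconvex on $\R^n$.

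\emph{Step 1: an area inequality.} Let $u_i,u_j$ be bounded predictable processes. Put $\eta_i=\int u_id\gamma_i$, $\eta_j=\int u_jd\gamma_j$ and $\eta_k=0$ for the other $k$, and suppose that $|\eta_i|,|\eta_j|\leq1$. We claim that
\begin{equation}\label{area}
E\int_0^{\tau'}e^{-\rho t}K_{ij}(X)\,\eta_i\,d\eta_j\leq C,
\end{equation}
where, here and below, $C$ does not depend on $u_i,u_j$.

For small $\varepsilon$ of either sign, $(t,\gamma+\varepsilon\eta)$ is a policy. By differentiability of solutions with respect to a parameter (\cite[Chapter 2]{K}), its state satisfies
\[
X^\varepsilon=X+\varepsilon X'+\tfrac12\varepsilon^2X''+o(\varepsilon^2)
\]
in every $L^p$, in the supremum norm on $[0,\tau']$. Here $X'=\zeta-\eta$, $\zeta(0)=X''(0)=0$, and
\begin{align*}
d\zeta&=Db\,X'dt+D\sigma\,X'd\hat B,\\
dX''&=(Db\,X''+D^2b[X',X'])dt+(D\sigma\,X''+D^2\sigma[X',X'])d\hat B.
\end{align*}
These equations contain $\eta$ but not $d\eta$, so Gronwall's lemma gives $E\sup(|X'|^4+|X''|^2)\leq C$. Define
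\[
F(\varepsilon)=E\Big[\int_0^{\tau'}e^{-\rho t}\pi(X^\varepsilon)\cdot d(\gamma+\varepsilon\eta)+e^{-\rho t(\tau')}\varphi(X^\varepsilon(\tau'))\Big].
\]
The variable in brackets is bounded, and $X^\varepsilon$ leaves $Q'$ with probability $O(\varepsilon^4)$. The Bellman inequality and efficiency therefore give $F(\varepsilon)\leq F(0)+o(\varepsilon^2)$.

Consider $F(\varepsilon)+F(-\varepsilon)-2F(0)$. Since $\varphi$ is Lipschitz and semiconvex, the terminal terms contribute at least $-C\varepsilon^2-o(\varepsilon^2)$. The integral terms contribute
\[
\varepsilon^2E\int_0^{\tau'}e^{-\rho t}\big\{2(D\pi\,X')\cdot d\eta+(D\pi\,X''+D^2\pi[X',X'])\cdot d\gamma\big\}+o(\varepsilon^2).
\]
The $d\gamma$ integral has bounded expectation. Put $p_{kl}=e^{-\rho t}\partial_l\pi_k(X)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we get
\[
E\int_0^{\tau'}\sum_{k,l}p_{kl}(\zeta_l-\eta_l)\,d\eta_k\leq C.
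\]
The differential under the integral equals
\[
\sum_{k,l}p_{kl}\zeta_l\,d\eta_k-\tfrac12p_{ii}\,d(\eta_i^2)-\tfrac12p_{jj}\,d(\eta_j^2)-p_{ij}\,d(\eta_i\eta_j)+e^{-\rho t}K_{ij}(X)\eta_i\,d\eta_j.
\]
Integrate every term but the last by parts. The drift and volatility of $p_{kl}$ with respect to $ds$ are bounded by $C$, those of $\zeta$ by $C|X'|$, and $\eta$ is bounded. Hence the expectations of these terms are at most $C$ in absolute value. This proves \eqref{area}.

\emph{Step 2: counting.} Fix $\delta>0$ and let $(\eta_i,\eta_j)$ travel round the unit square. First $d\eta_i=d\gamma_i/\delta$ until $\eta_i=1$. Then $d\eta_j=d\gamma_j/\delta$ until $\eta_j=1$. Then $\eta_i$, and after it $\eta_j$, return to $0$ at the same rates, and the cycle is repeated. The measure $\eta_id\eta_j$ is nonnegative and has mass $1$ on each lap. By \eqref{area}, the expected number of completed sides is at most $3+4Ce^\rho/\kappa$.

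If $N_{ij}[0,\tau']\geq k$, then at least $k-1$ sides are completed for all small $\delta$. Since $\kappa\leq2\sup|D\pi|$, Fatou's lemma gives a constant $C_0$ with
\begin{equation}\label{mean}
E\big[N_{ij}[\tau,\tau']\;\big|\;\mathcal G_\tau\big]\leq C_0/\kappa.
\end{equation}

\emph{Step 3: the tail.} Put $k=\lceil2C_0/\kappa\rceil$, $\tau_0=\tau$ and
$\tau_{l+1}=\tau'\wedge\inf\{s:N_{ij}[\tau_l,s]\geq k\}$. Continuity of $\gamma$ gives $N_{ij}[\tau_l,\tau_{l+1}]\leq k-1$. Applying \eqref{mean} at $\tau_l$, we get $P(\tau_{l+1}<\tau'\mid\mathcal G_{\tau_l})\leq\frac12$. Since $N_{ij}$ is subadditive over adjacent intervals, \eqref{tail} follows with $C=2C_0$.
\end{proof}

We call an interval on which at most one $\gamma_i$ increases a \emph{campaign}.

\begin{cor}\label{campaigns}
Let $\varphi$ be as in Theorem \ref{main}, and suppose that $K_{ij}\neq0$ on $U$ for all $i\neq j$. Let a policy be efficient up to a stopping time $S$. Then, almost surely, every compact subinterval of $[0,S]$ on which $X\in U$ is a finite union of campaigns.
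\end{cor}

\begin{proof}
Each $K_{ij}=-K_{ji}$ has constant sign. Exhausting $U$ by compact sets, we see from Theorem \ref{main} that all $N_{ij}$ are finite on such an interval. If $\gamma_i$ and $\gamma_j$ both increased on $[s,s+h]$ for every $h>0$, continuity would give $N_{ij}=\infty$. The same holds for $[s-h,s]$. So every point has a campaign on each side of it, and compactness finishes the proof.
\end{proof}

\section{Competing populations}

Let $U=(0,\infty)^n$ and
\begin{equation}\label{model}
dX_i=X_i\Big(\mu_i-\sum_jc_{ij}X_j\Big)dt+X_i(\Sigma\,dB)_i-d\gamma_i,
\end{equation}
where $c_{ii}>0$, $c_{ij}\geq0$ and $\Sigma$ is an invertible $n\times n$ matrix. Put $a=\Sigma\Sigma^T$ and $\nu_i=\mu_i-a_{ii}/2$, and let $A$ be the generator of the unharvested process. As in \cite{ALO}, the harvested state is required to stay in $U$, so the horizon is infinite. We assume:
\begin{itemize}
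\item[(H1)] $\pi_i(x)=x_i^{\theta-1}g_i(x)$ with $0<\theta\leq1$. Each $g_i$ is smooth, Lipschitz, nonincreasing in every variable and bounded between positive constants. The first and second derivatives of $y\mapsto g_i(e^{y_1},\dots,e^{y_n})$ are bounded.
\item[(H2)] $\theta<1$, and $\lambda_j:=\nu_j-\sum_{k\neq j}c_{jk}\mu_k/c_{kk}>\rho/\theta$ for all $j$.
\item[(H3)] $K_{ij}\neq0$ on $U$ for all $i\neq j$.
\end{itemize}
Condition (H2) ensures that a scarce population gains value faster than it is discounted.

We write $i\to j$, and say that $i$ has \emph{priority} over $j$, if $K_{ij}>0$. Removing a unit of $i$ then raises the price of $j$ by more than removing a unit of $j$ raises the price of $i$. A \emph{sink} of a set $I$ of populations is a $j\in I$ such that $i\to j$ for every other $i\in I$. There is at most one.

We shall see that $\Phi$ has a locally Lipschitz gradient. Define the set of \emph{active} populations, the nonintervention region and the set of ties by
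\[
I(x)=\{i:\partial_i\Phi(x)=\pi_i(x)\},\qquad D=\{x:I(x)=\emptyset\},\qquad Z=\{x:|I(x)|\geq2\}.
\]
Let $\mathcal C\supset D$ be a Borel version of $\{A\Phi=\rho\Phi\}$. With $d\xi_i=d\gamma_i/X_i$ we have
\begin{equation}\label{growth}
\log X_i(s)=\log x_i+G_i(t(s))-\xi_i(s),
\end{equation}
where $G$ is the cumulative natural growth, which the harvester observes. Our feedback rule runs in stages. A stage that begins at the state $z$ is of one of two kinds.
\begin{itemize}
\item[(R1)] If $I(z)\subset\{i\}$, use the least nondecreasing $\xi_i$, non-anticipating in $G$, that keeps the state in $\mathcal C$ at almost every real time. Execute its jumps by chattering. Stop on entering $Z$, or when harvesting would begin at states where $i$ is inactive. (Take $i=1$ if $z\in D$.)
\item[(R2)] If $z\in Z$, chatter the sink of $I(z)$ for as long as it stays active.
\end{itemize}

\begin{theorem}\label{LV}
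Assume \eqref{model} and {\rm(H1)--(H3)}.
\medskip

\noindent{\bf a)} $\Phi$ is the supremum of $J$ over all policies. It belongs to $C^{1,1}_{loc}(U)$ and satisfies
\[
\min\{\rho\Phi-A\Phi,\ \partial_1\Phi-\pi_1,\dots,\partial_n\Phi-\pi_n\}=0\quad\text{a.e.}
\]
{\bf b)} Almost surely, an optimal policy consists of finitely many campaigns in each bounded interval of real time.
\medskip

\noindent{\bf c)} Every nonempty $I(x)$ has a sink. For each compact $Q\subset U$ there is $\ell>0$ such that every optimal policy almost surely behaves as follows. Whenever $X\in Z\cap Q$, it chatters at once, beginning with the sink of $I(X)$, until $\sum_i\log X_i$ has fallen by at least $\ell$. If $j$ directly follows $i\neq j$ within a chattering episode, then $i\to j$.
\medskip

\noindent{\bf d)} From every initial state the rule {\rm(R1)--(R2)} is well defined, its stages do not accumulate, and it gives an optimal policy. This policy is a non-anticipating functional of $G$.
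\end{theorem}

We work in the coordinates $y=\log x$, $Y=\log X$, in which
\[
dY=\beta(Y)dt+\Sigma\,d\hat B-d\xi,\qquad J=E[H],\qquad H=\int_0^\infty e^{-\rho t}\alpha(Y)\cdot d\xi.
\]
Here $\beta_i=\nu_i-\sum_jc_{ij}x_j$ and $\alpha_i=x_i^\theta g_i(x)$. This is again a model as in Section 2, and $\partial_j\alpha_i-\partial_i\alpha_j=x_ix_jK_{ij}$. We normalize by $t+\sum_i\xi_i=s$, put $s_T=\inf\{s:t(s)>T\}$, and keep the names $I,D,Z,\mathcal C$. Let $V(y)$ be the supremum of $J$ over policies, and let $\mathcal L=\frac12\tr(aD^2)+\beta\cdot\nabla$.

Since $\beta\leq\nu$, the equation for $Y$ has a unique global pathwise solution. It depends continuously on $(y,t,\xi,\hat B)$ for locally uniform convergence. By comparison, $X_i(s)\leq\bar X_i(t(s))$, where $\bar X_i$ is the logistic diffusion obtained by omitting harvesting and all $c_{ij}$ with $j\neq i$. For $1\leq p<\infty$ we have the standard bounds
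\begin{equation}\label{moments}
\sup_t\|\bar X_i(t)\|_p\leq C_p(1+x_i),\qquad\big\|\sup_{t\leq T}\bar X_i(t)\big\|_p\leq C_{p,T}\,x_i.
\end{equation}

\begin{lemma}\label{reg}
Under {\rm(H1)}, $V(y)=\Phi(x)$ and $V\in C^{1,1}_{loc}(\R^n)$. Moreover $V\leq C(1+|x|)$, $|\nabla V|\leq C(1+|x|)^3$, and
\[
w_i:=\partial_iV-\alpha_i\geq0,\qquad m:=\rho V-\mathcal LV\geq0\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
It\^o's formula for $e^{-\rho t}X_i^\theta$ gives
\[
\theta\int_0^se^{-\rho t}X_i^\theta d\xi_i\leq x_i^\theta+C\int_0^se^{-\rho t}X_i^\theta dt+\theta\int_0^se^{-\rho t}X_i^\theta(\Sigma\,d\hat B)_i.
\]
By \eqref{moments}, $\|H\|_2\leq C(1+|x|)$ for all policies.

\emph{Equality of the values.} Replace each jump of an ordinary strategy by a straight chattering segment. This does not lower the payoff, since prices are nonincreasing. Hence $\Phi\leq V$.

Conversely, given a policy and $\delta>0$, define a continuous harvest in real time by $\xi^\delta=0$ on $[0,\delta]$ and $\xi^\delta(t(s)+\delta+\delta s)=\xi(s)$. By continuous dependence and Fatou's lemma, the lower limit of its payoff as $\delta\to0$ is at least $J$. The restriction of $\xi^\delta$ to $[0,(k+1)\delta]$ is $\mathcal F_{k\delta}$-measurable. So the law of $(B,\xi^\delta)$ can be generated by drawing each block of $\xi^\delta$ from its conditional law given the earlier blocks of $(B,\xi^\delta)$, using auxiliary variables independent of $B$. Fixing these variables gives ordinary strategies. Fubini's theorem yields $V\leq\Phi$.

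\emph{Semiconvexity.} Fix a policy from $y$. For $|h|\leq1$ put
\[
Y^h=Y+(1-t)^+h,\qquad u^h=\Sigma^{-1}\big(\beta(Y^h)-\beta(Y)+h\big)1_{\{t<1\}},
\]
and let $\Lambda^h=\exp(\int u^h\cdot dB-\frac12\int|u^h|^2dt)$. Then $Y^h$ is the state produced from $y+h$ by the same $(t,\xi)$ and the noise $B-\int u^hdt$. We have $|u^h|\leq C(1+|e^{Y^h}|)$. Hence \eqref{moments} bounds $E\int|u^h|^2dt$ uniformly under the measures given by the stopped densities. These densities thus have bounded entropy, and $E\Lambda^h=1$. By Girsanov's theorem $V(y+h)\geq E[\Lambda^hH^h]$, where $H^h$ is $H$ with $Y^h$ in place of $Y$.

The Hessian of $\log\alpha_i$ is bounded, so $(H^hH^{-h})^{1/2}\geq e^{-C|h|^2}H$ by the Cauchy--Schwarz inequality. With $\Xi=\frac12\log(\Lambda^h\Lambda^{-h})-C|h|^2$ we obtain
\[
\tfrac12\big(V(y+h)+V(y-h)\big)\geq E[He^\Xi]\geq J-\|H\|_2\|\Xi\|_2.
\]
Since $|u^{\pm h}|\leq C|h|(1+|X|)$ and $|u^h+u^{-h}|\leq C|h|^2|X|$, we have $\|\Xi\|_2\leq C|h|^2(1+|x|)^2$. Taking the supremum over policies shows that the locally bounded function $V$ is semiconvex, with local constant $C(1+|x|)^3$. The gradient bound follows.

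\emph{The inequalities.} Chattering population $i$ before starting any policy shows that $w_i\geq0$. Waiting until time $t$ and then continuing almost optimally gives $V(y)\geq e^{-\rho t}EV(Y^0(t))$, where $Y^0$ is unharvested. Countably many continuations suffice here, because $V$ is continuous and the payoff of a fixed continuous $B$-adapted $\xi$ is lower semicontinuous in $y$. Thus $V$ is $\rho$-excessive, and $\mathcal LV\leq\rho V$ in the sense of distributions. Locally, $D^2V+C\,\mathrm{Id}$ is then a nonnegative matrix measure whose trace against $a$ is at most $C'dy$. Hence $D^2V$ is locally bounded.
\end{proof}

We need an occupation estimate. Let $\tilde Y$ be a continuous semimartingale with martingale part $\Sigma\hat B$, where $\langle\hat B\rangle=t\,\mathrm{Id}$ and $t(s)\leq s$. Let $v(s)$ be the total variation of its other part. For Borel $f\geq0$ vanishing outside a ball $Q$,
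\begin{equation}\label{occ}
E\int_0^sf(\tilde Y)\,dt\leq C_Q\big(\sqrt s+Ev(s)\big)\|f\|_{L^{n+1}}.
\end{equation}
Indeed, for smooth $f$ the Newtonian potential $\chi$ with $\frac12\tr(aD^2\chi)=f$ satisfies $|\nabla\chi|\leq C_Q\|f\|_{L^{n+1}}$ by H\"older's inequality. It\^o's formula for $\chi$ gives \eqref{occ}, and duality extends it to Borel $f$.

By \eqref{occ} and mollification, It\^o's formula applies to $V(\tilde Y)$. For $\varphi=V$, the process \eqref{M} therefore satisfies
\begin{equation}\label{ito}
dM=-e^{-\rho t}\big(m(Y)dt+w(Y)\cdot d\xi\big)+e^{-\rho t}\nabla V(Y)\cdot\Sigma\,d\hat B.
\end{equation}
So $V$ satisfies the Bellman inequality, and efficiency means that
\begin{equation}\label{eff}
m(Y)\,dt=0,\qquad w_i(Y)\,d\xi_i=0\quad\text{for all }i.
\end{equation}
Localize \eqref{ito}, stop at $s_T$, and let $T\to\infty$ using \eqref{moments}. This gives
\[
V(y)-J=E\int_0^\infty e^{-\rho t}\big(m(Y)dt+w(Y)\cdot d\xi\big).
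\]
Thus a policy is optimal if and only if it is efficient throughout. The same calculation shows that $EM(s)\geq J$ and $EM(s_T)\geq J$ for every policy.

\begin{lemma}\label{scarce}
Under {\rm(H1)} and {\rm(H2)}, for every $R$ there is $L$ such that $w_j(y)>0$ whenever $\max_ky_k\leq R$ and $y_j\leq-L$.
\end{lemma}

\begin{proof}
Fix a policy from $y$, $T>0$ and $0<\varepsilon<1$. Put $\hat X_j=X_je^{\xi_j}=x_je^{G_j}$ and
\[
\tilde Y=Y+\theta^{-1}\log(1+\varepsilon e^{\theta\xi_j})\,e_j,\qquad\tilde X=e^{\tilde Y}.
\]
Then $d\tilde Y=\beta(Y)dt+\Sigma\,d\hat B-d\tilde\xi$, where $d\tilde\xi_j=d\xi_j/(1+\varepsilon e^{\theta\xi_j})$ and $\tilde\xi_k=\xi_k$ for $k\neq j$. Moreover
\[
\tilde X_j^\theta=X_j^\theta+\varepsilon\hat X_j^\theta,\qquad\tilde X_j^\theta d\tilde\xi_j=X_j^\theta d\xi_j,\qquad0\leq\tilde X_j-X_j\leq C\varepsilon\hat X_j.
\]
By (H1) and $w_j\geq0$ it follows that, for some $c>0$,
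\begin{gather*}
|\beta(\tilde Y)-\beta(Y)|\leq C\varepsilon\hat X_j,\qquad V(\tilde Y)\geq V(Y)+c\varepsilon\hat X_j^\theta,\\
\alpha(\tilde Y)\cdot d\tilde\xi\geq(1-C\varepsilon\hat X_j)\,\alpha(Y)\cdot d\xi.
\end{gather*}
Apply It\^o's formula to $e^{-\rho t}V(\tilde Y)$ on $[0,s_T]$. Use Lemma \ref{reg}, the bound on $\|H\|_2$, and $\hat X_j\leq x_j\exp(\nu_jt+(\Sigma\hat B)_j)$. We get
\[
V(\tilde Y(0))\geq EM(s_T)+\varepsilon\big(ce^{-\rho T}E\hat X_j(s_T)^\theta-C_{R,T}\,x_j\big).
\]
The mean $q=E\bar X_k$ satisfies $q'\leq\mu_kq-c_{kk}q^2$, so $q(t)\leq\mu_k/c_{kk}+x_ke^{-\mu_kt}$. Using this for $k\neq j$ and \eqref{moments} for $k=j$, we find $EG_j(T)\geq\lambda_jT-C_R-C_Tx_j$. Apply Jensen's inequality, take the supremum over policies, and let $\varepsilon\to0$:
\[
\theta^{-1}\partial_jV(y)\geq c\,x_j^\theta\exp\{(\theta\lambda_j-\rho)T-C_R-C_Tx_j\}-C_{R,T}\,x_j.
\]
Choose first $T$ large and then $x_j$ small. By (H2), $\partial_jV(y)>x_j^\theta\sup g_j\geq\alpha_j(y)$.
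\end{proof}

One consequence is that efficient harvesting cannot stop the clock for ever:
\begin{equation}\label{clock}
\text{a normalized path with }w(Y)\cdot d\xi=0\text{ has }t(s)\to\infty\text{ a.s.}
\end{equation}
Indeed, if $t$ stays bounded, so does the noise, and all components of $Y+\xi$ are at most some $R$. Then $\xi_j$ increases only when $Y_j>-L$. So $\xi$ is bounded too, contrary to the normalization.

\begin{lemma}\label{exist}
Under {\rm(H1)} and {\rm(H2)}, an optimal policy exists from every state, and $m=0$ a.e.\ on $D$.
\end{lemma}

\begin{proof}
Along a maximizing sequence, $(t,\xi)$ is $1$-Lipschitz and $\hat B$ is a martingale with bracket $t\,\mathrm{Id}$. So a subsequence of $(t,\xi,\hat B)$ converges in law to a triple with the same properties in its own filtration. The states and the variables $M(s)$ converge with it, and the latter are bounded in $L^2$. Hence $EM(s)\geq V(y)$ in the limit.

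Formula \eqref{ito} uses only the bracket of $\hat B$, so the limit satisfies \eqref{eff}. By \eqref{clock}, $t(s)\to\infty$. By L\'evy's theorem $B(T)=\hat B(s_T)$ is a Brownian motion for the time-changed filtration. The limit is therefore an optimal policy.

If $y\in D$, this policy does not harvest before leaving a small ball around $y$. The Green function of the ball is positive, so \eqref{eff} gives $m=0$ a.e.\ in it.
\end{proof}

We fix a locally bounded Borel version $m\geq0$ that vanishes on $D$, and take $\mathcal C=\{m=0\}$. The next two lemmas describe what happens at a tie. They assume (H1) and (H3).

\begin{lemma}\label{sink}
If $w_j=0$ on a segment $[y-\ell e_j,y]$ with $\ell>0$, then $j$ is the sink of $I(y)$.
\end{lemma}

\begin{proof}
The $C^1$ function
\[
h\mapsto V(y+h)-V(y+h-\ell e_j)-\int_0^\ell\alpha_j(y+h-ue_j)\,du
\]
is nonnegative and vanishes at $0$. Its derivative in $h_i$ is zero there, which gives
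\[
w_i(y-\ell e_j)-w_i(y)=\int_0^\ell(\partial_j\alpha_i-\partial_i\alpha_j)(y-ue_j)\,du.
\]
If $i\neq j$ and $w_i(y)=0$, the left side is nonnegative. So $K_{ij}>0$.
\end{proof}

\begin{lemma}\label{tie}
For each compact $Q\subset\R^n$ there is $\ell>0$ with the following property. If a policy is efficient up to a stopping time $S$, then almost surely, for every $s<S$ with $Y(s)\in Z\cap Q$, the clock $t$ is constant on $[s,(s+\ell)\wedge S]$.
\end{lemma}

\begin{proof}
Let $\omega$ be the uniform probability on the unit sphere. For $0<r<1$ put
\[
m_r(y)=(\rho V-\beta\cdot\nabla V)(y)-\frac n{r^2}\int\big(V(y+r\Sigma v)-V(y)\big)\,\omega(dv).
\]
The function $\rho V-\beta\cdot\nabla V$ is locally Lipschitz. Green's formula gives, locally uniformly,
\begin{equation}\label{green}
m_r(y)=\int_{|v|<1}m(y+r\Sigma v)\psi(v)\,dv+O(r),
\end{equation}
where $\psi>0$ is the Green function of the unit ball with pole $0$, normalized to have integral $1$. Thus the $m_r$ are locally uniformly bounded and converge to $m$ a.e.

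\emph{Step 1: there is $c>0$ with $m_r\geq2c$ on $Z\cap Q$ for all small $r$.} Otherwise there are $r_k\to0$, $y_k\to y$ and two distinct $i,j\in I(y_k)$ with $m_{r_k}(y_k)\to0$. A subsequence of the functions
\[
h\mapsto r_k^{-2}\big(V(y_k+r_kh)-V(y_k)-r_k\nabla V(y_k)\cdot h\big)
\]
converges in $C^1_{loc}$ to some $V_\infty$. By \eqref{green}, $m(y_k+r_k\,\cdot)\to0$ in $L^1$ near $0$. Hence $\tr(aD^2V_\infty)$ is constant there, and $V_\infty$ is smooth near $0$. Since $w_i\geq0=w_i(y_k)$, we have $\partial_iV_\infty(h)\geq\nabla\alpha_i(y)\cdot h$, with equality at $0$. The same holds for $j$. So $\partial_j\alpha_i(y)=\partial_i\partial_jV_\infty(0)=\partial_i\alpha_j(y)$, contradicting (H3).

\emph{Step 2: $m_r$ cannot fall quickly.} For fixed $h$, the finite variation part of $dV(Y+h)$ is
\[
\big[(\rho V-m)(Y+h)+(\beta(Y)-\beta(Y+h))\cdot\nabla V(Y+h)\big]dt-(\alpha+w)(Y+h)\cdot d\xi.
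\]
Add the expressions for $h$ and $-h$ and subtract twice the one for $0$. By \eqref{eff}, the terms with $m$ and $w$ give a nonpositive contribution. The others give $O(|h|^2)ds$, because $\nabla V$ is locally Lipschitz. Thus
\begin{equation}\label{second}
V(Y+h)+V(Y-h)-2V(Y)-C|h|^2s
\end{equation}
is a supermartingale while $s\leq S$ and $Y$ stays in the $2$-neighbourhood $Q'$ of $Q$. Average over $h=r\Sigma v$. For stopping times $\tau_1\leq\tau_2\leq\tau_1+1$ bounding such an interval, and $F\in\mathcal G_{\tau_1}$, we get
\begin{equation}\label{sub}
E[m_r(Y(\tau_1));F]\leq E\big[m_r(Y(\tau_2))+C(\tau_2-\tau_1)+C|Y(\tau_2)-Y(\tau_1)|;F\big].
\end{equation}
During chattering, \eqref{second} is pathwise nonincreasing, so $m_r(Y)$ falls at rate at most some $C_1$. The constants do not depend on $r$. Choose $\ell<1$ with $C_1\ell\leq c$.

\emph{Step 3.} Let $\tau$ be a stopping time, and put $\tau_u=\inf\{s:t(s)>t(\tau)+u\}$ for $u\geq0$. Consider
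\[
F=\{Y(\tau)\in Z\cap Q,\ \tau_0<(\tau+\ell)\wedge S\}\in\mathcal G_{\tau_0}.
\]
By Steps 1 and 2, $m_r(Y(\tau_0))\geq c$ on $F$ for small $r$. Let $S'$ be the minimum of $S$, $\tau_0+1$ and the first exit from $Q'$ after $\tau_0$. On $F$ we have $\tau_u\downarrow\tau_0<S'$ as $u\downarrow0$. Apply \eqref{sub} between $\tau_0$ and $\tau_u\wedge S'$, and average over $0<u<\delta$:
\[
cP(F)\leq\frac1\delta E\Big[\int_{\tau_0}^{S'}|m_r(Y)|\,dt\,;F\Big]+o(1)\qquad(\delta\to0),
\]
with $o(1)$ uniform in $r$. For fixed $\delta$, the first term tends to $0$ as $r\to0$, by \eqref{occ} and \eqref{eff}. Hence $P(F)=0$.

Apply this to the first visits to $Z\cap Q$ after the rational times $q\geq0$. Letting $q\uparrow s$ gives the assertion for all $s$ at once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LV}]
{\bf a)} and {\bf b)} follow from Lemmas \ref{reg} and \ref{exist}, formula \eqref{ito} and Corollary \ref{campaigns}.
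\medskip

\noindent{\bf c)} At a tie an optimal policy chatters, by Lemma \ref{tie}. By b) it first harvests a single population $j$. Then $w_j=0$ on a segment, and $j$ is the sink by Lemma \ref{sink}. At the junction of two campaigns within an episode both populations are active, which gives $i\to j$. An optimal policy exists from every $z\in Z$. Hence $I(z)$ has a sink $j$, and $w_j$ vanishes on a segment of positive length below $z$.
\medskip

\noindent{\bf d)} We first let $G$ be a Brownian motion with covariance $a$ on path space, under a measure $P^0$, and define the state by \eqref{growth}. We construct the stages $[S_k,S_{k+1}]$ inductively, starting from $S_0=0$. Put $z=Y(S_k)$.

A stage (R2) is efficient. It has positive length by c), and finite length by Lemma \ref{scarce}.

For a stage (R1), put $G'(u)=G(t(S_k)+u)-G(t(S_k))$. Let $\mathcal A$ be the class of adapted, right-continuous, nondecreasing $\zeta:[0,\infty)\to[0,\infty]$ such that almost surely
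\[
Y^\zeta(u):=z+G'(u)-\zeta(u)e_i\in\mathcal C\quad\text{for a.e. $u$ with }\zeta(u)<\infty.
\]
It contains $\zeta\equiv\infty$ and is closed under minima.

It is also closed under decreasing limits. To see this, let $\chi\geq0$ be continuous with compact support in $[0,\infty)^2$. For continuous $f$ supported in a fixed ball $Q$, the quantity $E\int f(Y^\zeta(u))\chi(u,\zeta(u))\,du$ passes to the limit. By \eqref{occ}, applied to the completed graph of $\zeta$, it is bounded by $C\|f\|_{L^{n+1}}$ uniformly in $\zeta$. So it passes to the limit for $f=m1_Q$ too, and then it is zero.

A decreasing sequence minimizing $E\int_0^\infty e^{-u}\arctan\zeta(u)\,du$ therefore converges to a least element $\zeta^*$ of $\mathcal A$. We follow its completed graph, that is, we execute its jumps by chattering. It has the following property.
\begin{itemize}
\item[$(*)$] From any stopping time on, $\zeta^*$ does not harvest for as long as the unharvested motion from the current state stays in $\mathcal C$ at a.e.\ time.
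\end{itemize}
Indeed, freezing the harvest during that period and returning to $\zeta^*$ afterwards gives an element of $\mathcal A$ below $\zeta^*$. In particular $\zeta^*$ never harvests in the open set $D$. The stage ends at
\[
S_{k+1}=\inf\Big\{s\geq S_k:\ Y(s)\in Z\ \text{ or }\int_{S_k}^sw_i(Y)\,d\xi_i>0\Big\}.
\]
It is efficient. It has positive length, because only $i$ can be active near $z$.

Suppose that it ends at $z'\notin Z$. Then $\zeta^*$ would harvest immediately afterwards at states outside $D$ where $i$ is inactive. So $I(z')=\{j\}$ for some $j\neq i$. By $(*)$, the unharvested motion from $z'$ does not stay in $\mathcal C$. We conclude:
\begin{itemize}
\item[$(**)$] If a stage (R1) for $i$ ends outside $Z$, the next stage is a stage (R1) for some $j\neq i$, and it harvests a positive amount.
\end{itemize}

Let $S=\lim S_k$. If $S<\infty$, we do not harvest after $S$. By \eqref{clock}, $t(s)\to\infty$ in either case. Define $P$ on path space by the Girsanov densities that make $B=\Sigma^{-1}(G-\int\beta(Y)dt)$ a Brownian motion. They form a martingale, by the argument used for $\Lambda^h$. The measures $P$ and $P^0$ are equivalent on bounded intervals of real time, and \eqref{eff} is a pathwise property. So under $P$ we have a policy that is efficient up to $S$.

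It remains to show that $S=\infty$. On $\{S<\infty\}$, Corollary \ref{campaigns} gives a final interval $(S',S)$ on which at most one population $j$ is harvested. If $Y$ avoids $Z$ on some final interval, then all late stages are of type (R1), and $(**)$ gives a contradiction. Otherwise there are stages (R2) arbitrarily close to $S$, and by Lemma \ref{tie} the clock is constant on a final interval. There the state moves along a segment on which $w_j=0$. A stage (R2) beginning on that segment lasts at least until $S$. This is impossible, since the $S_k$ increase strictly. Thus $S=\infty$ and the policy is optimal.
\end{proof}

\begin{cor}\label{unbounded}
Assume \eqref{model} and {\rm(H1)--(H3)}, and suppose that for every $i$ there is $j$ with $i\to j$. Then $D$ is unbounded in $U$. Every optimal policy, from every initial state, satisfies $P(\sup_s|X(s)|>R)>0$ for all $R$.
\end{cor}

\begin{proof}
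We use the following form of the lemma of \cite{KKM}: if open sets $O_0,\dots,O_n$ cover an $n$-simplex and each $O_i$ misses the $i$th facet, then they have a common point in the simplex.

By Lemma \ref{scarce}, one component $D_0$ of $D$ contains $\{\max_ky_k\leq-L\}$ for all large $L$. Suppose that $D_0\subset\{\max_ky_k<R\}$ for some $R>0$. For large $L$ consider
\[
\Delta=\Big\{y:\ y_i\geq-L\text{ for all }i,\ \sum_iy_i\leq nR\Big\}.
\]
The compact sets $F_i=\{w_i=0\}\cap\partial D_0\cap\Delta$ cover $\partial D_0\cap\Delta$. By Lemma \ref{scarce}, $F_i$ misses the facet $\{y_i=-L\}$. By Theorem \ref{LV} c), the $F_i$ have no common point, since $\{1,\dots,n\}$ has no sink. Choose open sets $F_i'\supset F_i$ with these last two properties. The sets
\[
O_0=D_0,\qquad O_i=F_i'\cup\big(\{y_i>-L\}\setminus\bar D_0\big)
\]
cover $\Delta$ and miss the respective facets, but they have no common point. This contradiction shows that $\max_ky_k$ is unbounded above on $D_0$.

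Since $Y(s_1)\leq y+\nu+\Sigma B(1)$, every policy enters $D_0$ with positive probability. An optimal policy does not harvest there. The unharvested diffusion is nondegenerate, so it reaches any ball in $D_0$ before leaving $D_0$ with positive probability.
\end{proof}

\section{Examples}

We now add cross-price effects to the logistic example of \cite{ALO}.

\begin{example}\label{ex}\rm
Take $c_{ij}=0$ for $i\neq j$, let $\mu_i>2\rho+a_{ii}/2$, and put
\begin{equation}\label{prices}
\pi_i(x)=x_i^{-1/2}\Big(1+\sum_{j\neq i}\frac{\varepsilon_{ij}}{1+x_j}\Big),\qquad\varepsilon_{ij}\geq0.
\end{equation}
Then (H1) and (H2) hold with $\theta=\frac12$. If all $\varepsilon_{ij}$ vanish, the problem splits into $n$ separate problems. By \cite[Theorem 3.4]{ALO}, it is then optimal to chatter any surplus of population $i$ down to a threshold $x_i^*$ and to reflect it there.

In general
\[
K_{ij}=\frac{\varepsilon_{ji}}{\sqrt{x_j}\,(1+x_i)^2}-\frac{\varepsilon_{ij}}{\sqrt{x_i}\,(1+x_j)^2}.
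\]
Suppose that exactly one of $\varepsilon_{ij},\varepsilon_{ji}$ is positive for each pair. Then (H3) holds, and $i\to j$ exactly when $\varepsilon_{ji}>0$. Every pattern of priorities arises in this way, with arbitrarily small $\varepsilon_{ij}$.
\end{example}

Theorem \ref{LV} and Corollary \ref{unbounded} give the following.

\begin{theorem}
Consider Example \ref{ex}. In both cases below, the rule {\rm(R1)--(R2)} is optimal, and every optimal policy almost surely switches finitely often in bounded time.
\medskip

\noindent{\bf a)} Let $\varepsilon_{ij}>0$ exactly when $j<i$. Then each chattering episode of an optimal policy treats the populations in increasing order, each at most once.
\medskip

\noindent{\bf b)} Let $n=3$, let $\varepsilon_{21},\varepsilon_{32},\varepsilon_{13}>0$, and let the other $\varepsilon_{ij}$ vanish. Then, however small these three constants are, no optimal policy keeps the populations in a bounded set.
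\end{theorem}

It is conjectured in \cite[Remark 2.13]{HTPY} that optimal strategies generically confine the populations to a box. That model has seeding and prices that are continuous at zero, so part b) is not an instance of it. It does show that, in the present model, arbitrarily weak cross-price effects can destroy confinement.

\section{Discussion on the Symmetric Case}

The proof of Theorem \ref{LV} b) does not use (H2), so it also applies to any optimal policy for bounded prices, $\theta=1$. Under (H1) alone, Theorem \ref{main} applied to small balls shows that alternations between $i$ and $j$ can accumulate only at states where $K_{ij}=0$.

At such states they can accumulate. Take $n=2$ and all $\varepsilon_{ij}=0$ in Example \ref{ex}. From $x\leq x^*$, the optimal reflection is
\[
\xi_i(t)=\max_{u\leq t}\big(G_i(u)-\log(x_i^*/x_i)\big)^+.
\]
On bounded time intervals the law of $G$ is equivalent to that of a Brownian motion with covariance $a$. If $x=x^*$, both $\xi_1$ and $\xi_2$ increase on every interval $[0,t]$. Hence $N_{12}=\infty$ almost surely.

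If $a_{12}>0$, this does not depend on starting at the corner. In coordinates that make the noise standard, a quadrant has angle greater than $\pi/2$. For a fixed wedge of such an angle, consider the times at which the whole past of a planar Brownian motion lies in the wedge translated to its current position. They form the closed range of a stable subordinator (\cite{LG}). At these times both coordinates of $G$ are at their running maxima. So from every $x\leq x^*$, with positive probability, the supports of $d\xi_1$ and $d\xi_2$ share uncountably many points in a bounded interval. Again $N_{12}=\infty$. Nondegenerate noise therefore does not keep the optimal process away from corners, and the finite number of switches in Theorem \ref{LV} is an effect of the prices.

We have not shown that the optimal policy is unique or that the free boundary is regular. The policy in Theorem \ref{LV} d) is a functional of the observed growth $G$, and we do not know whether it is always adapted to the filtration of $B$. Our results also leave open whether the harvesting measures are mutually singular when the price effects are symmetric.

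\end{document}
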